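# A Trichotomy for Reward Poisoning with Noisy, Finite-Lag Observation in Communicating MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a reward poisoning attacker must observe in order to defeat every learning algorithm. The learner follows a single trajectory in a finite communicating Markov decision process (MDP), of which a stochastic bandit is the one-state case. The attacker immediately receives a noisy signal of each move, through an arbitrary finite memoryless channel, and learns the move exactly after a fixed finite lag. It can corrupt rewards but not transitions.

For every such MDP, channel and lag, we determine the smallest $B(T)$ for which expected regret $B(T)+O(C)$ is possible, where $C$ is the unknown expected number of corrupted rounds. Up to logarithms and constants depending on the transitions, channel and lag, it is always $\sqrt T$, $T^{2/3}$ or $T$. Two explicit linear conditions decide which. One algorithm, which knows the channel and lag but not the transitions or rewards, attains both sublinear rates.

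In a bandit, for example, an attacker who sees the chosen arm with any fixed positive probability, and otherwise sees a blank, defeats every algorithm. One who sees the right arm 99.9% of the time, and otherwise a random arm, does not.

## 1 Introduction

A system that learns from rewards can be steered by anyone able to forge them. Click fraud and fake reviews are familiar examples. The damage that a small number of forgeries can do depends on how well they are timed, and so on what the forger can see.

For stochastic bandits, two kinds of attacker have been studied in depth. A strong attacker sees the chosen arm before corrupting, and it defeats every no-regret algorithm at sublinear cost [Jun et al., 2018, Liu and Shroff, 2019]. A weak attacker corrupts before seeing the arm. Against it there are algorithms whose regret grows only linearly in the unknown corruption level [Lykouris et al., 2018, Gupta et al., 2019, Zimmert and Seldin, 2021]. Xu et al. [2021] drew attention to the gap between these models. They showed that UCB, $\epsilon$-greedy and Thompson sampling fail even against an attacker who observes nothing.

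Their result concerns particular algorithms. It leaves open which observations make *all* algorithms fail. Actual attackers see partial, noisy or late information. A learner with a state also cannot switch behavior instantly, so an old observation may betray its next move.

We answer this question for every finite communicating MDP and every attacker who receives memoryless noisy signals of the learner's moves and learns the moves exactly after a finite lag. Only rewards are corrupted, and the learner knows the channel and the lag. What matters is whether a learner that has settled on one behavior can estimate the rewards of another *covertly*. Roughly, this means that the attacker cannot bias the estimate without also paying in ordinary rounds. Among guarantees that are additive in the corruption level, there are three cases.

- If covert estimates need only the moves of the two behaviors being compared, the optimal rate is $\sqrt T$.
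- If they always exist but sometimes need other moves, it is $T^{2/3}$.
- Otherwise every algorithm with sublinear regret can be driven to linear regret by sublinear corruption.

These rates are for a fixed MDP, channel and lag. We do not optimize the dependence on their size.

Our work differs from the closest earlier results in three respects. First, robust algorithms for episodic reinforcement learning [Lykouris et al., 2021, Wei et al., 2022] and for Q-learning with contaminated data [Maity and Mitra, 2025] fix one model of the attacker. So do the attacks on average-reward learners of Rakhsha et al. [2020]. Here the attacker's information is the variable. Second, Aguilar Escamilla et al. [2026] characterize when a target policy can be induced in a linear MDP, whereas we determine the best regret that any defense can guarantee. Third, Dekel et al. [2014] prove a $T^{2/3}$ rate for fully adversarial rewards with switching costs, even against an oblivious adversary. Our middle rate has a different cause, since it disappears when the attacker observes nothing (Section 7).

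Several ideas are borrowed. The form of the classification, with one local and one global linear condition, follows the theory of partial monitoring [Bartók et al., 2014], where the limited observer is the learner. Our defense recomputes gaps from fresh data in growing epochs, as in Gupta et al. [2019], and explores inversely to the gaps, as in Abe and Long [1999]. To our knowledge the covertness conditions, the signed audits that use them, and the attack that proves them necessary are new.

## 2 Preliminaries

There are $S$ states, each with finitely many actions, and some state has at least two actions. Let $X$ be the set of state-action pairs. Pair $x$ has next-state distribution $P_x$ and a reward distribution on $[0,1]$ with mean $r(x)$. The MDP is *communicating*: every state can be reached from every other under some policy. We write $x\to x'$ if $P_x$ gives positive probability to the state of $x'$. This defines the *transition graph* on $X$.

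A *cycle* is the set of pairs that a deterministic stationary policy uses on one of its recurrent classes. For a cycle $E$, let $\mathcal S(E)$ be its set of states, $q_E$ its stationary distribution, and $\rho_E=\langle q_E,r\rangle$. The optimal average reward is $\rho^*=\max_E\rho_E$. In a bandit, the cycles are the single arms.

Every pair $y$ lies in some cycle. Indeed, play $y$ at its state and follow shortest paths to that state elsewhere.

**Definition 1** (Regret). *If the learner plays the pairs $x_1,\dots,x_T$, then*
$$R(T)=T\rho^*-\sum_{t=1}^T r(x_t).$$

A *monitor* $(Q,d)$ consists of an integer lag $d\ge1$ and distributions $Q(\cdot\mid x)$ on a finite set of signals. Round $t$ proceeds as follows.

1. The learner chooses an action in its current state. This determines $x_t$.
2. A signal $o_t\sim Q(\cdot\mid x_t)$ and a reward table $r^t\in[0,1]^X$ with mean $r$ are drawn, using fresh independent randomness.
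3. The attacker replaces $r^t$ by $\hat r^t\in[0,1]^X$. It knows $o_1,\dots,o_t$, the pairs $x_1,\dots,x_{t-d}$, and the tables $r^1,\dots,r^t$.
4. The learner observes $\hat r^t(x_t)$ and moves to a state drawn from $P_{x_t}$.

The attacker may randomize. It knows the MDP and the algorithm, but not the algorithm's coins. The learner does not see the signals.

As in Xu et al. [2021], the corruption level is $C=\#\{t:\hat r^t\ne r^t\}$. A round therefore counts even when the altered entry is not visited. The strong attacker has $o_t=x_t$. The weak bandit attacker has a constant signal and $d=1$.

Throughout, $c>0$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $(P,Q,d)$. They never depend on $T$, the rewards or the attack.

**Definition 2** (Optimal rate). *A function $B(T)\ge1$ is attainable for $(P,Q,d)$ if there are an algorithm and a constant $\kappa$ such that*
$$\mathbb E R(T)\le B(T)+\kappa\,\mathbb E C$$
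*for all $T$, all reward distributions and all attacks. The algorithm may know $T,P,Q,d$. The optimal rate is $T^\alpha$ if $T^\alpha$ times a polylogarithmic factor is attainable and every attainable $B$ satisfies $\liminf_T B(T)/T^\alpha>0$.*

We now define the conditions that determine this rate. Fix a cycle $E$ and a *base* $x\in E$. A *route* from $x$ to $y$ is a sequence $z=(z_1,\dots,z_d)$ with $x\to z_1\to\dots\to z_d=y$. It produces the signal word $o=(o_1,\dots,o_d)$ with probability
$$Q(o\mid z)=\prod_{i=1}^d Q(o_i\mid z_i).$$
A word is *routine* for $(E,x)$ if some route from $x$ that stays in $E$ produces it with positive probability. Every other word is an *alarm*. An alarm proves to the attacker that the learner has left $E$.

**Definition 3** (Covert pairs). *Let $E\subseteq F\subseteq X$. A pair $y$ is covert from $E$ within $F$ if there are a base $x\in E$ and real weights $w_z$ on the routes from $x$ to $y$ that lie in $F$, such that*
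$$\sum_z w_z=1,\qquad \sum_z w_z\,Q(o\mid z)=0\quad\text{for every alarm } o.\tag{1}$$
*We call $(x,w)$ a certificate.*

The weights may be negative, and Section 6.4 shows that this matters. A pair of $E$ is always covert from $E$, using one route inside $E$.

**Definition 4** (Global and local covertness). *The triple $(P,Q,d)$ is*

1. *globally covert if every pair is covert from every cycle within $X$;*
2. *locally covert if, for all cycles $E,E'$, every $y\in E'$ is covert from $E$ within $E\cup E'$.*

Local covertness implies global covertness. It also implies that any two cycles share a state, because otherwise a route from $E$ inside $E\cup E'$ could never leave $E$. Both conditions depend on $P$ only through the transition graph.

## 3 The Masking Attack

Suppose that $y$ is not covert from $E$ within $F$. We describe an attack that hides an improvement in the reward of $y$ and is nearly free while the learner stays in $E$.

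For each base $x\in E$, form the matrix $(Q(o\mid z))$ whose rows are the routes from $x$ to $y$ in $F$ and whose columns are the alarms. Since (1) has no solution, the all-ones vector is orthogonal to the left kernel of this matrix. It therefore lies in the column space. Hence there is a function $g_x$ on words, vanishing on routine words, with
$$\sum_o Q(o\mid z)\,g_x(o)=1\quad\text{for every route } z \text{ from } x \text{ to } y \text{ in } F.\tag{2}$$
If there are no such routes, take $g_x=0$.

Let the true reward of $y$ be Bernoulli with mean $(1+\epsilon)/2$. The attacker wants it to look like a fair coin. Write $\sigma_t=2\hat r^t(y)-1\in\{-1,1\}$ for the sign of the corrupted entry.

**Algorithm 1: Masking attack**

*Parameters:* $E$, $y$, the functions $g_x$, a small $\epsilon>0$, and a cap $M$. In round $t$:

1. If more than $M$ of $x_1,\dots,x_{t-d}$ lie outside $E$, stop attacking permanently.
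2. Set $u_t=0$ if $t\le d$ or $x_{t-d}\notin E$. Otherwise set $u_t=1-g_{x_{t-d}}(o_{t-d+1},\dots,o_t)$.
3. Set
$$m_t=\epsilon\,u_t\prod_{\max(0,t-d)<i<t}\frac{1+\epsilon\sigma_i}{1+m_i\sigma_i}.\tag{3}$$
4. Randomly flip the entry at $y$, in one direction only, so that $\sigma_t$ has conditional mean $m_t$. This corrupts the round with probability $|m_t-\epsilon|/2$.

By (2), the simpler choice $m_t=\epsilon u_t$ would make a sample of $y$ fair on average over the signals. But nearby samples depend on the same signals, and their correlation could expose the attack. The product in (3) removes that correlation exactly.

## 4 Vulnerability of Learning Algorithms

Our main result classifies all the triples $(P,Q,d)$.

**Theorem 1.** *For every finite communicating MDP and every monitor with finite lag, the optimal rate against reward poisoning is*

- *$\sqrt T$ if $(P,Q,d)$ is locally covert;*
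- *$T^{2/3}$ if it is globally but not locally covert;*
- *$T$ if it is not globally covert.*

The upper bounds are Theorem 3 below, together with the trivial bound $R(T)\le T$. The lower bounds come from the following stronger statement.

**Theorem 2.** *Consider any algorithm, which may know $(P,Q,d)$. Suppose that without attack its expected regret at horizon $T$ is at most $R_0$ for all reward distributions, where $R_0\ge1$.*

*(a) Always $R_0=\Omega(\sqrt T)$.*

*(b) If $(P,Q,d)$ is not locally covert, then for some rewards a masking attack has*
$$\mathbb EC=O(R_0),\qquad \mathbb ER(T)\ge cT/\sqrt{R_0}-O(R_0).$$

*(c) If $(P,Q,d)$ is not globally covert, then for some rewards a masking attack has*
$$\mathbb EC=O(R_0),\qquad \mathbb ER(T)\ge cT-O(R_0).$$

If $B$ is attainable with constant $\kappa$, apply Theorem 2 with $R_0=B(T)$. Part (a) gives the first lower bound. Part (b) gives $(1+\kappa)B=\Omega(T/\sqrt B)$, and part (c) gives $(1+\kappa)B=\Omega(T)$. These are the other two.

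The intuition is as follows. A learner with small regret seldom leaves a cycle that appears optimal, so masking is cheap. It can see through the mask only by using pairs outside $F$. In (c) there are no such pairs. In (b) we give them reward zero, so the learner can afford $O(R_0)$ informative samples and misses an improvement of order $1/\sqrt{R_0}$.

In particular, in the middle case, any algorithm with $\tilde O(\sqrt T)$ regret on clean data is driven to regret $\tilde\Omega(T^{3/4})$ by $\tilde O(\sqrt T)$ expected corruptions.

## 5 Defense by Covert Audits

The learner follows the cycle that currently looks best. At random times it attempts a route from a certificate, and it trusts only the reward at the end of that route. Combining these rewards with the weights in (1) cancels, in expectation, whatever the attacker does on alarms. What remains is corruption on routine words, for which the attacker also pays in ordinary rounds.

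**Algorithm 2: Covert audits**

*Parameters:* $T,Q,d$. Put $\iota=\log T$.

*Setup.* Play uniformly random actions for $\lceil\sqrt T\rceil$ rounds, and take the observed transitions as the transition graph. Use *local mode* if this graph makes the triple locally covert. Use *global mode* if it makes it only globally covert. Otherwise play arbitrarily.

For all cycles $E,E'$ and all $y\in E'$, fix a certificate for $y$ from $E$. In local mode choose it within $E\cup E'$.

Then run epochs of lengths $L_m=4^{m-1}L_1$ until round $T$, where $L_1$ is the least power of 4 that is at least $\sqrt T$. Start with estimates $v_1(E')=0$ for all cycles. In epoch $m$:

1. Choose a *leader* $E$ maximizing $v_m$, and put $\delta_m(E')=v_m(E)-v_m(E')$.
2. Set the accuracy and the audit rates:
$$\text{local mode: }\ \varepsilon_m=\frac{\iota^2}{\sqrt{L_m}},\ \ \eta_{E'}=\frac{\varepsilon_m}{\varepsilon_m+\delta_m(E')};\qquad\text{global mode: }\ \eta_{E'}=\varepsilon_m=\Big(\frac{\iota^2}{L_m}\Big)^{1/3}.$$
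3. Play uniformly random actions until reaching $\mathcal S(E)$. Then play the actions of $E$. Call these latter rounds *default rounds*.
4. An *audit type* is a triple $(E',y,z)$, where $y\in E'$ and $z$ is a route with nonzero weight in the certificate for $(E,E',y)$. Let $n$ be the number of types. After a default round at $x$, if at least $d$ rounds of the epoch remain, launch at most one audit. Each type with base $x$ is chosen with probability $\eta_{E'}/(2n)$.
5. The audit plays $z_1,\dots,z_d$, and aborts if the current state is not the required one. If it completes, record its last reward. Afterwards return to $\mathcal S(E)$ and resume default rounds. To return, use the actions of $E'$ in local mode and uniformly random actions in global mode.
6. At the end of the epoch, for each $E'$ and $y\in E'$, compute
$$\tilde r(y)=\sum_z w_z\cdot\big(\text{mean recorded reward of type }(E',y,z)\big).$$
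Let $\tilde q$ be a stationary distribution on $E'$ for this epoch's empirical transitions. Set $v_{m+1}(E')=\langle\tilde q,\tilde r\rangle$, clipped to $[0,1]$. Use $0$ if a required sample is missing.

**Theorem 3.** *Algorithm 2 is given neither $P$, the rewards, nor $C$. Against every reward poisoning attacker with monitor $(Q,d)$, and for $T\ge2$, it satisfies*
$$\mathbb ER(T)=\begin{cases}O\big(\sqrt T\log^2T+\mathbb EC\big)&\text{if }(P,Q,d)\text{ is locally covert},\\[2pt] O\big(T^{2/3}\log^{2/3}T+\mathbb EC\big)&\text{if }(P,Q,d)\text{ is globally covert}.\end{cases}$$

The algorithm enumerates cycles and routes, and we make no claim of computational efficiency.

## 6 Attacks with Specific Observations

We now evaluate the conditions for several natural attackers.

### 6.1 Noisy observation of a bandit

**Corollary 4.** *For a bandit and any finite lag, the optimal rate is $\sqrt T$ if the signal distributions of all arms have the same support. Otherwise it is $T$.*

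This gives the example in the abstract. Rare certain knowledge of the arm defeats every algorithm. Accurate knowledge that never rules out an arm leaves the rate at $\sqrt T$.

### 6.2 Observation of the current state

The direct analogue of the weak bandit attacker sees the whole trajectory except the current action.

**Corollary 5.** *Suppose that the signal is the current state and the lag is finite. The optimal rate is $\sqrt T$ if every deterministic stationary policy induces an irreducible chain. Otherwise it is $T$.*

### 6.3 Delayed observation

Let $\operatorname{dist}_F(E,y)$ be the length of a shortest walk from $E$ to $y$ inside $F$ in the transition graph. It is infinite if there is none. Define
$$d_1=\max_{E,\ y\in X}\operatorname{dist}_X(E,y),\qquad d_2=\max_{E,E',\ y\in E'}\operatorname{dist}_{E\cup E'}(E,y).$$

**Corollary 6.** *Suppose that all $Q(\cdot\mid x)$ have the same support, as happens when the signal is constant. For finite $d\ge1$, the optimal rate is $T$ if $d<d_1$, it is $T^{2/3}$ if $d_1\le d<d_2$, and it is $\sqrt T$ if $d\ge d_2$. Always $d_1\le S$. If every two cycles share a state, that is, if the MDP is unichain, then $d_2\le S$. Otherwise $d_2=\infty$.*

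All three rates occur in one deterministic MDP. Take a one-way corridor of states $1,2,\dots,2k$ that ends in state $0$. At state $0$ the learner may stay, move to $1$, or jump to $k+1$. Then $d_1=k+1$ and $d_2=2k+1$.

### 6.4 An example that needs negative weights

Take three states, lag $d=2$, and the following pairs, where $0<p_1,p_2<1$.

| Pair | State | Next state | Signal |
|---|---|---|---|
| $e_1$ | 1 | 1 or 2, equally likely | 0 |
| $e_2$ | 2 | 1 | 1 |
| $f_i$ for $i=1,2$ | 1 | 3 | Bernoulli$(p_i)$ |
| $y$ | 3 | 1 | 1 |

The cycles are $E=\{e_1,e_2\}$ and $E_i=\{f_i,y\}$. From either base in $E$, the word $01$ is routine and $11$ is an alarm. The routes to $y$ are $(f_i,y)$, which produce $11$ with probability $p_i$ and $01$ otherwise. So (1) reads
$$w_1+w_2=1,\qquad w_1p_1+w_2p_2=0.$$
This is solvable exactly when $p_1\ne p_2$, and then one weight is negative. It is never solvable within $E\cup E_1$.

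Every other case of the global condition has a route that produces only routine words. From $E$ use $(e_1,f_i)$. From $E_i$ use $(y,e_1)$ and $(y,f_j)$ with base $f_i$, and $(e_1,e_2)$ with base $y$.

The optimal rate is therefore $T$ when $p_1=p_2$, and $T^{2/3}$ otherwise. In the second case both routes can be detected, but the learner extrapolates from them to a detection probability of zero.

## 7 Observation-Free Attackers

An *observation-free* attacker, as in Xu et al. [2021], receives no signals and never learns the pairs. It may still see the reward tables. This attacker lies outside Theorem 1, and we treat it for comparison.

**Theorem 7.** *In every finite communicating MDP, an algorithm that is given neither $P$, the rewards, nor $C$ has $\mathbb ER(T)=O(\sqrt T\log^2T+\mathbb EC)$ against observation-free reward poisoning.*

The proof combines the epochs of Algorithm 2 with the standard device of playing in blocks [Arora et al., 2012]. By Corollary 6, in any MDP that is not unichain, every fixed lag gives the attacker strictly more power than no observation. We have not classified attackers who receive informative signals but never learn the trajectory exactly.

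## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- J. E. Aguilar Escamilla, H. Hong, J. Li, H. Zhao, X. Zhang, S. Hong and H. Wang. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062, 2026.
- R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
- G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. Mathematics of Operations Research, 2014.
- O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
- D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.
- A. Gupta, T. Koren and K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT, 2019.
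- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
- K.-S. Jun, L. Li, Y. Ma and X. Zhu. Adversarial attacks on stochastic bandits. NeurIPS, 2018.
- F. Liu and N. Shroff. Data poisoning attacks on stochastic bandits. ICML, 2019.
- T. Lykouris, V. Mirrokni and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.
- T. Lykouris, M. Simchowitz, A. Slivkins and W. Sun. Corruption-robust exploration in episodic reinforcement learning. COLT, 2021.
- S. Maity and A. Mitra. Corruption-tolerant asynchronous Q-learning with near-optimal rates. arXiv:2509.08933, 2025.
- M. Puterman. *Markov Decision Processes.* Wiley, 1994.
- A. Rakhsha, G. Radanovic, R. Devidze, X. Zhu and A. Singla. Policy teaching via environment poisoning. ICML, 2020.
- C.-Y. Wei, C. Dann and J. Zimmert. A model selection approach for corruption robust reinforcement learning. ALT, 2022.
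- Y. Xu, B. Kumar and J. Abernethy. Observation-free attacks on stochastic bandits. NeurIPS, 2021.
- J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

# A Appendix

## A.1 Proof for Theorem 2

*Proof.* We first choose cycles $E,E'$, a set $F\supseteq E\cup E'$, and a pair $y\in E'\setminus E$.

- For (a), take any $E$, any $y\notin E$, any cycle $E'\ni y$, and $F=X$.
- For (b), take $E,E',y$ violating local covertness, and $F=E\cup E'$.
- For (c), take $E,y$ violating global covertness, any cycle $E'\ni y$, and $F=X$.

Put $\theta=q_{E'}(y)/8$ and $\lambda=2\theta\epsilon$, where $\epsilon\le1/2$ is chosen below.

**Two instances.** In instance 0, the mean reward is $1/2+\lambda$ on $E$, it is $1/2$ on $F\setminus E$, and it is $0$ outside $F$. The reward of $y$ is Bernoulli and all others are deterministic. Instance 1 is the same except that $y$ has mean $(1+\epsilon)/2$.

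Let $N$ count the rounds outside $E$, and $N'$ the rounds outside $F$. Write $\mathbb P_0$ for instance 0 without attack. There $\rho^*=1/2+\lambda$, so
$$\mathbb E_0N\le R_0/\lambda,\qquad \mathbb E_0N'\le2R_0.\tag{4}$$
Set $M=R_0/(\theta\lambda)$. Then $\mathbb P_0(N>M)\le\theta$ and $\epsilon M=O(R_0)$.

In instance 1 we have $\rho^*\ge\rho_{E'}\ge1/2+q_{E'}(y)\epsilon/2=1/2+2\lambda$. Every pair other than $y$ has mean at most $1/2+\lambda$. Hence $R(T)\ge\lambda T-\epsilon N/2$. For any attack on instance 1, or none, it follows that
$$\mathbb P(N>M)\le2\theta\quad\Longrightarrow\quad \mathbb ER(T)\ge\lambda T-\tfrac\epsilon2(M+2\theta T)=\theta\epsilon T-O(R_0).\tag{5}$$

We will use that the KL divergence from a fair sign to a sign with mean $\mu$ is $-\frac12\log(1-\mu^2)$. This is at most $\mu^2$ when $|\mu|\le1/2$.

**Part (a).** Use no attack. By (4), the divergence between the learner's views in the two instances is at most $\epsilon^2\mathbb E_0N=O(\epsilon R_0)$. Take $\epsilon=c/R_0$ with $c$ small. Pinsker's inequality bounds the total variation distance by $\theta$. Then (5) gives $R_0\ge\theta cT/R_0-O(R_0)$, which proves (a).

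**The attack is well defined and cheap.** For (b) and (c), run Algorithm 1 on instance 1. Let $U\ge1$ bound all possible values of $|u_t|$, and require $\epsilon\le\epsilon_0:=1/(12Ud)$. Write $\Pi_t$ for the product in (3). Sums over $i$ in this step have the same range as that product.

We claim that $|m_t|\le2U\epsilon\le1/2$ for all $t$. Suppose that this holds before round $t$. Each factor of $\Pi_t$ then differs from 1 by at most $2|m_i-\epsilon|\le6U\epsilon$, and these bounds sum to at most $1/2$. Therefore
$$|\Pi_t-1|\le4\sum_i|m_i-\epsilon|\le1.$$
This proves the claim for round $t$. It also gives
$$|m_t-\epsilon|\le\epsilon|u_t-1|+4U\epsilon\sum_i|m_i-\epsilon|.$$
Sum over the rounds before the attack stops. Since $4U\epsilon d\le1/3$, we obtain
$$\sum_t|m_t-\epsilon|\le3U\epsilon\cdot\#\{t:u_t\ne1\}.$$

If $t>d$ and $x_{t-d},\dots,x_t$ all lie in $E$, then the signal word is routine and $u_t=1$. Before the attack stops, at most $M+d$ rounds lie outside $E$. So the count on the right is at most $d+(d+1)(M+d)$. Thus $\mathbb EC=O(\epsilon(M+1))=O(R_0)$.

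**The attack is invisible inside $F$.** The capped attack and the attack with step 1 removed agree until more than $M$ rounds have been played outside $E$. They therefore give the same probability to $\{N>M\}$. Let $\mathbb P_1$ be the law under the uncapped attack.

Fix the learner's random seed. The joint probability of $(x_{\le t},o_{\le t},\sigma_{<t})$ is a factor not involving the signals, multiplied by
$$\prod_{i\le t}Q(o_i\mid x_i)\prod_{i<t}(1+m_i\sigma_i).$$
Here $m_i$ is a function of $x_{\le i-d}$, $o_{\le i}$ and $\sigma_{<i}$. Consequently $\mathbb E_1[\sigma_t\mid x_{\le t},\sigma_{<t}]$ is a positive multiple of
$$\sum_{o_{\le t}}m_t\prod_{i\le t}Q(o_i\mid x_i)\prod_{i<t}(1+m_i\sigma_i).$$
This is zero for $t\le d$. For $t>d$, substitute (3). Its denominators cancel, and the sum factors as
$$\epsilon\prod_{t-d<i<t}(1+\epsilon\sigma_i)\cdot\Bigg[\sum_{o_{\le t-d}}\ \prod_{i\le t-d}Q(o_i\mid x_i)(1+m_i\sigma_i)\Bigg]\cdot\Bigg[\sum_{o_{t-d+1},\dots,o_t}u_t\prod_{t-d<i\le t}Q(o_i\mid x_i)\Bigg].$$

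Suppose that $x_t=y$ and $x_{t-d+1},\dots,x_t\in F$. If $x_{t-d}\notin E$, the last bracket vanishes because $u_t=0$. If $x_{t-d}\in E$, it vanishes by (2).

The learner's view before it receives the reward of round $t$ is a function of its seed, $x_{\le t}$ and $\sigma_{<t}$, and it includes $x_{\le t}$. Given this view, a sample of $y$ is thus exactly fair unless one of the last $d$ pairs lies outside $F$. In that case its sign has mean at most $2U\epsilon$ in absolute value.

All other observations have the same conditional law under $\mathbb P_0$ and $\mathbb P_1$. By the chain rule and (4), the divergence between the laws of the learner's view satisfies
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le4U^2\epsilon^2d\,\mathbb E_0N'\le8U^2d\,\epsilon^2R_0.$$

**Parts (b) and (c).** For (b), take $\epsilon=c/\sqrt{R_0}$, with $c\le\epsilon_0$ small enough that the total variation distance is at most $\theta$. For (c), we have $N'=0$, so the divergence is zero and we take $\epsilon=\epsilon_0$. In both cases $\mathbb P_1(N>M)\le2\theta$, and (5) gives the stated regret. $\square$

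## A.2 Proof for Theorem 3

We use the optimality equation for communicating MDPs [Puterman, 1994, Jaksch et al., 2010]. There is a function $h$ on states, with span at most the diameter of $P$, such that
$$\Delta(x):=\rho^*+h(s)-r(x)-P_xh\ge0\qquad\text{for all }x=(s,a).$$
Thus $\Delta=O(1)$, and telescoping gives $\mathbb ER(T)=\mathbb E\sum_t\Delta(x_t)+O(1)$.

Put $\Gamma(E')=\rho^*-\rho_{E'}$. Averaging under $q_{E'}$ gives $\langle q_{E'},\Delta\rangle=\Gamma(E')$. Since $q_{E'}$ is positive on $E'$,
$$\Delta(x)=O(\Gamma(E'))\quad\text{for }x\in E'.\tag{6}$$

We may assume that $T$ exceeds a constant depending on $(P,Q,d)$. Uniformly random play is an irreducible chain, so the setup finds the true graph with probability $1-e^{-c\sqrt T}$. The setup and its failure event contribute $O(\sqrt T)$ to the expected regret. From now on we assume that the graph is correct.

Let $C_m$ be the number of corrupted rounds in epoch $m$. Let $a_m\in[0,1]$ be the least nonnegative number such that, for all cycles $E'$,
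$$\delta_m(E')\le2\Gamma(E')+a_m,\qquad \Gamma(E')\le2\delta_m(E')+a_m.\tag{7}$$

**Lemma 8.** *Suppose that the following hold, conditionally on the history before epoch $m$.*

*(i) The expected sum of $\Delta(x_t)$ over the epoch is $O(L_m(\varepsilon_m+a_m))$.*

*(ii) If the epoch is completed, then with probability $1-O(T^{-2})$ every cycle $E'$ satisfies*
$$|v_{m+1}(E')-\rho_{E'}|\le\delta_m(E')/32+\varepsilon_m+O(\bar C_m/L_m),$$
*where $\bar C_m\ge0$ is a random variable with $\mathbb E\bar C_m\le\mathbb EC_m$.*

*Then $\mathbb ER(T)=O\big(\sqrt T+\sum_mL_m\varepsilon_m+\mathbb EC\big)$.*

*Proof.* On the event in (ii), inequality (7) bounds the error for $E'$ by $\Gamma(E')/16+b$, where
$$b=a_m/32+\varepsilon_m+O(\bar C_m/L_m).$$
Hence $|\max v_{m+1}-\rho^*|\le b$, and so $|\delta_{m+1}(E')-\Gamma(E')|\le\Gamma(E')/16+2b$. This gives $a_{m+1}\le4b$.

Off the event, $a_{m+1}\le1$. Since $L_{m+1}=4L_m$,
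$$L_{m+1}\mathbb Ea_{m+1}\le\tfrac12L_m\mathbb Ea_m+O(L_m\varepsilon_m+\mathbb EC_m).$$
Summing gives $\sum_mL_m\mathbb Ea_m\le2L_1+O(\sum_mL_m\varepsilon_m+\mathbb EC)$. Now apply (i). $\square$

*Proof of Theorem 3.* The sum $\sum_mL_m\varepsilon_m$ is $O(\sqrt T\iota^2)$ in local mode and $O(T^{2/3}\iota^{2/3})$ in global mode. It remains to verify (i) and (ii). Fix an epoch with leader $E$, and drop the index $m$ from $L,\varepsilon,\delta,a$. In both modes, for large $T$,
$$L\eta_{E'}\ge\iota^2,\qquad\sqrt{\frac{\iota}{L\eta_{E'}}}\le\frac{\varepsilon+\delta(E')}{\sqrt\iota}.\tag{8}$$

**Cost of the epoch.** The initial walk has expected length $O(1)$. By (6) and (7), each default round costs $O(\Gamma(E))=O(a)$. The expected number of audits for $E'$ is at most $L\eta_{E'}$.

In global mode, an audit and its return take $O(1)$ expected rounds. All audits together therefore cost $O(L\varepsilon)$.

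In local mode, an audit uses only pairs of $E\cup E'$, so it ends or aborts in $\mathcal S(E)\cup\mathcal S(E')$. The chain on $E'$ is irreducible and shares a state with $E$. So the return is well defined, stays in $E'$, and takes $O(1)$ expected rounds. By (6) and (7), the audit and return cost $O(\delta(E')+a)$ in expectation. Since $\eta_{E'}\delta(E')\le\varepsilon$ and $\eta_{E'}\le1$, condition (i) follows.

**Opportunities to audit.** Fix $E'$, a pair $y\in E'$, and its certificate $(x,w)$. Let $\tau$ range over the rounds of the epoch other than its last $d$. Let $J_\tau$ indicate that $\tau$ is a default round at $x$, and put $J=\sum_\tau J_\tau$.

From any history within the epoch, a default round at $x$ occurs in the next $d+2S$ rounds with probability at least $c$. Indeed, any current audit ends within $d$ rounds. With probability bounded below, the learner then reaches $\mathcal S(E)$ by a shortest available path, and follows a shortest path in $E$ to $x$ without launching an audit. Here we use that each launch has total probability at most $1/2$.

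Dividing the epoch into intervals of length $d+2S$ shows that $J=\Omega(L)$ with probability $1-e^{-\Omega(L)}$.

**Bias of an audit.** Let $\mathcal F_\tau$ contain the attacker's random seed and everything generated through round $\tau$, except the following state and the following launch decision. Condition on $\mathcal F_\tau$, with $J_\tau=1$.

The pairs revealed to the attacker by round $\tau+d$ are $x_1,\dots,x_\tau$, which are now fixed. Its output in that round is therefore a function of the next $d$ signals and the next $d$ tables. For a word $o$, feed it the signals $o$ and average over these tables. Define

- $\gamma_\tau(o)$, the expected value of $\hat r^{\tau+d}(y)-r^{\tau+d}(y)$;
- $\beta_\tau(o)$, the probability that round $\tau+d$ is corrupted.

Then $|\gamma_\tau(o)|\le\beta_\tau(o)$.

Within an epoch, the learner's actions do not depend on that epoch's rewards. So, given $\mathcal F_\tau$, the launch decisions and the next $d$ pairs and signals are independent of the next $d$ tables. This has two consequences.

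First, an audit of type $(E',y,z)$ is launched after round $\tau$ and completed with probability $\pi_z=\eta_{E'}p_z/(2n)$. Here $p_z>0$ is the product of the transition probabilities along $x\to z_1\to\dots\to z_d$. Given that this happens, the recorded reward has mean
$$\mu_{\tau,z}=r(y)+\sum_oQ(o\mid z)\gamma_\tau(o)\in[0,1].$$

Second, every routine word appears with probability at least $c$, because the learner may follow any route inside $E$ without launching an audit. Hence
$$\bar c_\tau:=\mathbb P(\text{round }\tau+d\text{ is corrupted}\mid\mathcal F_\tau)\ \ge\ c\sum_{o\text{ routine}}\beta_\tau(o).$$

By (1), the alarm words cancel from the weighted sum of the means. Thus
$$\Big|\sum_zw_z\mu_{\tau,z}-r(y)\Big|=\Big|\sum_{o\text{ routine}}\gamma_\tau(o)\sum_zw_zQ(o\mid z)\Big|=O(\bar c_\tau).\tag{9}$$
Define $\bar c_\tau$ by the same conditional probability when $J_\tau=0$, and let $\bar C_m=\sum_\tau\bar c_\tau$. This does not depend on $E'$ or $y$, and $\mathbb E\bar C_m\le\mathbb EC_m$.

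**Concentration.** Suppose that $Y_\tau\in[0,1]$ is $\mathcal F_{\tau+d}$-measurable and $\mathbb E[Y_\tau\mid\mathcal F_\tau]\le\eta_{E'}$. On each residue class of $\tau$ modulo $d$, the centered variables are martingale differences bounded by 1, with total conditional variance at most $L\eta_{E'}$. The inequality of Freedman [1975] and (8) give, with probability $1-O(T^{-2})$,
$$\Big|\sum_\tau\big(Y_\tau-\mathbb E[Y_\tau\mid\mathcal F_\tau]\big)\Big|=O\big(\sqrt{L\eta_{E'}\iota}\big).$$

Apply this to the indicator that an audit of type $(E',y,z)$ is launched after round $\tau$ and completed. Apply it again to that indicator times the recorded reward. Up to the displayed error, the number of completed audits is $\pi_zJ=\Omega(L\eta_{E'})$, and their total reward is $\pi_z\sum_\tau J_\tau\mu_{\tau,z}$. Their mean reward is therefore
$$\frac1J\sum_\tau J_\tau\mu_{\tau,z}+O\Big(\sqrt{\iota/(L\eta_{E'})}\Big).$$
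All routes in the certificate have the same base, so they share the same $J_\tau$. We may thus apply (9) term by term to obtain
$$|\tilde r(y)-r(y)|=O\Big(\sqrt{\iota/(L\eta_{E'})}+\bar C_m/L\Big).\tag{10}$$

**Transitions.** On the same event, each $y\in E'$ is visited $\Omega(L\eta_{E'})$ times. Successive transitions from $y$ are independent draws from $P_y$. Hoeffding's inequality, with a union bound over the sample size, shows that the empirical distribution satisfies
$$\|\tilde P_y-P_y\|_1=O\Big(\sqrt{\iota/(L\eta_{E'})}\Big)$$
with probability $1-O(T^{-2})$.

The irreducible chain on $E'$ has a solution $h'$ of the Poisson equation $r(y)-\rho_{E'}=h'(s)-P_yh'$, for $y=(s,a)\in E'$, with span $O(1)$. Since $\tilde q$ is stationary for $\tilde P$,
$$|\langle\tilde q,r\rangle-\rho_{E'}|=\Big|\sum_{y\in E'}\tilde q(y)(\tilde P_y-P_y)h'\Big|=O\Big(\sqrt{\iota/(L\eta_{E'})}\Big).$$

Combine this with (8) and (10), and take a union bound over the $O(1)$ audit types. Clipping cannot increase the error, so
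$$|v_{m+1}(E')-\rho_{E'}|\le O(\iota^{-1/2})\big(\varepsilon+\delta(E')\big)+O(\bar C_m/L).$$
For large $T$ the first coefficient is at most $1/32$. This proves (ii), and Lemma 8 completes the proof. $\square$

## A.3 Proof for Corollaries 4, 5 and 6

*Proof.* We begin with a general observation. Suppose that $y$ can emit a signal $\omega$ that no pair of $E$ can emit. Then every word ending in $\omega$ is an alarm. Summing the second equation of (1) over these words gives $Q(\omega\mid y)\sum_zw_z=0$, which contradicts the first. So $y$ is not covert from $E$.

*Corollary 6.* When the supports agree, every word that any route can produce is routine. So a certificate exists exactly when a route exists. A walk from $E$ can be lengthened backwards inside $E$. Hence a route to $y$ in $F$ exists exactly when $\operatorname{dist}_F(E,y)\le d$, and Theorem 1 gives the three rates.

A shortest walk from $E$ repeats no state after its base, so $d_1\le S$. If $E$ and $E'$ share a state, step from $E$ to the pair of $E'$ at that state, then follow a shortest path in $E'$ to $y$. This takes at most $S$ steps. If they share no state, the distance within $E\cup E'$ is infinite.

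*Corollary 4.* If the supports agree, apply Corollary 6 with $S=1$. Otherwise some arm can emit a signal that another cannot, and the general observation applies.

*Corollary 5.* If some deterministic policy is not irreducible, then some cycle misses a state. The general observation applies to any pair at that state.

Otherwise every cycle contains all the states. Given $E$ and $y\in E'$, take a route inside $E$ whose last pair is at the state of $y$, and replace that pair by $y$. The signal word is unchanged, so it is routine. This route lies in $E\cup E'$ and is a certificate. $\square$

## A.4 Proof for Theorem 7

*Proof.* Learn the graph as in Algorithm 2. Use the same epochs and leaders, with the local-mode values of $\varepsilon$ and $\eta_{E'}$. Let $K$ be the number of cycles.

Split an epoch of length $L$ into $\ell=\sqrt L$ blocks of length $\ell$. Label the blocks independently. Each $E'\ne E$ is chosen with probability $p_{E'}=\eta_{E'}/K$. The leader receives the remaining probability $p_E\ge1/K$.

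In a block labeled $E'$, play uniformly random actions until reaching $\mathcal S(E')$, and then follow $E'$. Let $v_{m+1}(E')$ be the average observed reward over these blocks, or $0$ if there are none. We verify the conditions of Lemma 8.

By (6), a block labeled $E'$ has expected cost $O(1+\ell\,\Gamma(E'))$. By (7), the epoch costs $O(\ell+L(\varepsilon+a))$. Since $\ell\le L\varepsilon$, this proves (i).

For (ii), fix $E'$ and let $k$ be its number of blocks. Each of the following bounds holds with probability $1-O(T^{-2})$.

- Since $\ell p_{E'}=\Omega(\iota^2)$, a Chernoff bound gives $k\ge\ell p_{E'}/2$.
- The policy used in these blocks has $E'$ as its only recurrent class. By its Poisson equation, the uncorrupted reward in a block is $\ell\rho_{E'}+O(1)$ plus a sum of bounded martingale differences. Azuma's inequality, with a union bound over $k$, bounds the error of the uncorrupted average by $O(1/\ell+\sqrt{\iota/(k\ell)})=O(1/\ell+\iota/k)$.
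- Condition also on the attacker's seed and all reward tables. The attack is observation-free, so the corrupted rounds are now fixed while the labels remain independent. By a Chernoff bound, the corrupted fractions of the blocks labeled $E'$ sum to at most $2p_{E'}C_m/\ell+O(\iota)$. Corruption thus moves the average by at most $4C_m/L+O(\iota/k)$.

Finally, $1/\ell=\varepsilon/\iota^2$ and $\iota/k=O\big((\varepsilon+\delta(E'))/\iota\big)$. So (ii) holds for large $T$ with $\bar C_m=C_m$, and Lemma 8 gives the theorem. $\square$
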